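\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lt}{\mathcal{L}_{\mathrm{time}}}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{A Short Proof of the Uncertainty Principle\\ for Linear Recurrent Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fran\c{c}ois, Orvieto and Bach showed that a linear recurrent network with $S$ states recalls a white-noise input from $K$ steps earlier with mean squared error at least $1-S/(K+1)$. They extended this bound to autoregressive inputs and gave an explicit filter that matches the white-noise bound up to constants. We prove these results by elementary arguments of a few lines each. Both lower bounds follow from one orthogonal projection, which removes the hidden state from a block of $K+1$ outputs. The upper bound follows by summing the energy of the filter over one period. The autoregressive bound improves slightly, and the upper bound becomes non-asymptotic.
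\end{abstract}

\section{Introduction}

Linear recurrent neural networks (RNNs), such as diagonal state-space models \citep{gu2022}, summarize the whole past of a sequence in a state of fixed dimension $S$. With a scalar input $(u_n)$ and parameters $a,b\in\mathbb{C}^S$, they compute
\begin{equation}\label{eq:rnn}
x_n=\operatorname{diag}(a)\,x_{n-1}+u_nb,\qquad y_n=1^\top x_n .
\end{equation}
A basic test of their memory is the shift-$K$ task, which asks that $y_n\approx u_{n-K}$.

\citet{fob} showed that the best achievable error on this task is governed by $S/K$. They read this as an uncertainty principle: a network can look $K$ steps back, but only with a time resolution of order $K/S$. Their lower bound optimizes over $b$, inverts a Cauchy-type matrix through its displacement structure, identifies a Blaschke product, and bounds a telescoping series by an integral involving its derivative. Correlated inputs need an extra pole and a second, longer computation. Their upper bound uses Fourier series and asymptotic expansions of alternating double sums.

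\paragraph{Contributions.} We prove both bounds without these tools.
\begin{enumerate}
\item For the lower bound, we look at $K+1$ consecutive outputs. The inputs they should reproduce reach them only through one state vector, which a projection removes at the cost of $S$ dimensions. Correlated inputs need only one more step, a regression on a single input sample.
\item For the upper bound, we stay in the time domain. There the filter of \citet{fob} is a damped periodic sequence, and pairing the terms on the two sides of its peak gives the loss with an explicit error bound.
\end{enumerate}

\section{Notation and Main Results}

The setting is that of \citet{fob}, whose results we cite with the numbering of the February 2025 arXiv version. Throughout, $S$ and $K$ are positive integers and the network is stable, that is, $|a_s|<1$ for all $s$.

\paragraph{Time domain.} The input $(u_n)_{n\in\mathbb{Z}}$ is real and stationary, with $\E[u_nu_m]=\rho^{|n-m|}$ for some $\rho\in[0,1)$. White noise is the case $\rho=0$, with the convention $0^0=1$. The stationary solution of Eq.~\eqref{eq:rnn} has output
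\begin{equation}\label{eq:filter}
y_n=\sum_{k\ge0}c_ku_{n-k},\qquad c_k=\sum_{s}b_sa_s^k .
\end{equation}
With $d_k=1_{k=K}$, the loss is
\[
\Lt=\E|y_n-u_{n-K}|^2=\sum_{k,k'\ge0}(c_k-d_k)\overline{(c_{k'}-d_{k'})}\,\rho^{|k-k'|},
\]
which does not depend on $n$. For white noise it equals $1-2\operatorname{Re}c_K+\|c\|^2$. All norms are Euclidean.

\paragraph{Frequency domain.} The transfer function is $C(e^{i\omega})=\sum_s b_s/(1-a_se^{-i\omega})$, and that of the target is $e^{-iK\omega}$. We use them only to describe the explicit filter.

\paragraph{Overview.} The following statement collects the main results of \citet[Theorems 2, 3 and 4]{fob}.

\begin{theorem}[Fran\c{c}ois, Orvieto and Bach]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] For $\rho=0$, every filter of the form \eqref{eq:filter} satisfies $\Lt\ge1-\frac{S}{K+1}$.
\item[(ii)] For $\rho\in[0,1)$, every such filter satisfies $\Lt\ge\max\big\{0,\,1-\frac{3S}{K(1-\rho)}\big\}$.
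\item[(iii)] For $\rho=0$ and fixed $\alpha>0$, the filter in Eq.~\eqref{eq:param} below satisfies
\[
1-\Lt\sim\frac{1-e^{-4\alpha}}{2}\cdot\frac SK\qquad\text{as }S\to\infty,\ S/K\to0 .
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:lower} proves (i) and (ii). Section~\ref{sec:upper} proves (iii) and deduces the statement about resolution. It also recovers the frequency window of the filter (their Theorem~5), on which none of the three bounds depends.

\section{Related Works}

The original proof is the only proof of Theorem~\ref{thm:main} that we know in the literature. The ideas we use in its place are classical, and we credit them here. No result in this section is used in our proofs.

\medskip\noindent\textbf{The state as a bottleneck.} That the map from past inputs to future outputs has rank at most $S$ is the basis of realization theory \citep{ho1966}. Eliminating the state from a block of outputs is the parity-space method of fault detection \citep{chow1984}. For recent uses of Hankel rank in sequence modeling, see \citet{chatto2026} and \citet{song2026}; the latter combines it with the theorem of \citet{eckart1936}. Our proof of (i) is that same combination in probabilistic form, applied to a block on which the target map is the identity. \citet{baratchart2016} obtain lower bounds for general $H^2$ rational approximation from Hankel operators and a topological minimax principle.

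\medskip\noindent\textbf{Memory capacity.} \citet{jaeger2002} showed that, for independent inputs, the fractions of variance recoverable from the state at the different lags sum to at most $S$. For linear networks these fractions decrease with the lag, a fact that we recall from the same report, and the two facts together also give (i). \citet[Theorem 3.4]{gonon2020} extended the bound on the sum to stationary inputs. In our setting their bound is $S\frac{1+\rho}{1-\rho}$, and we use the same eigenvalue estimate. Monotonicity, however, fails for correlated inputs: if $S=1$, $b=1$ and $a=\rho=3/4$, then $\E[x_0u_0]=64/28$ while $\E[x_0u_{-1}]=69/28$. So this route does not directly give (ii). We keep the lag fixed and sum over time, which makes monotonicity unnecessary.

\medskip\noindent\textbf{Exponential sums.} Part (i) is equivalent to $|c_K|^2\le\frac{S}{K+1}\|c\|^2$. This is a discrete analogue of the Nikolskii-type inequalities that \citet{borwein2006} derive from shift invariance, also used as leverage score bounds \citep{erdelyi2020}. For (iii), \citet{fob} already remark that their filter resembles a shifted sinc function. We use the exact form of that remark, together with the standard estimate for the Fej\'er kernel.

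\section{Lower Bound}\label{sec:lower}

Collect $K+1$ consecutive outputs and their targets in the vectors
\[
Y=(y_0,\dots,y_K)^\top,\qquad U=(u_{-K},\dots,u_0)^\top .
\]
Running Eq.~\eqref{eq:rnn} from time $0$ gives $Y=Mx_0+F$, where $M=(a_s^n)_{n,s}$ is a deterministic $(K+1)\times S$ matrix and the entries of $F$ are linear combinations of $u_1,\dots,u_K$. Let $Q$ be the orthogonal projection of $\mathbb{C}^{K+1}$ onto the range of $M$, and let $P=I-Q$. Then $Q$ has rank at most $S$ and $PY=PF$, so
\begin{equation}\label{eq:cut}
(K+1)\,\Lt=\E\|U-Y\|^2\ \ge\ \E\|PU-PF\|^2 .
\end{equation}

\subsection{White Noise}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The vectors $U$ and $F$ involve disjoint sets of inputs, so the cross term in Eq.~\eqref{eq:cut} vanishes. Since $\E[UU^\top]=I$,
\[
(K+1)\,\Lt\ge\E\|PU\|^2=\tr P\ge K+1-S.\qedhere
\]
\end{proof}

\subsection{Autoregressive Autocorrelation}

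When $\rho>0$, the past inputs are correlated with the future ones, but only through $u_1$.

\begin{theorem}[Lower bound for all $\rho$]\label{thm:lower}
For $\rho\in[0,1)$, every filter of the form \eqref{eq:filter} satisfies
\[
\Lt\ \ge\ 1-\frac1{K+1}\Big(\frac{1+\rho}{1-\rho}\,S+\frac{\rho^2}{1-\rho^2}\Big).
\]
\end{theorem}

\begin{proof}
Let $R=\E[UU^\top]=(\rho^{|j-k|})_{j,k}$ and $v=\E[Uu_1]=(\rho^{K+1},\dots,\rho)^\top$, and put $V=U-u_1v$. Then $\E[VV^\top]=R-vv^\top$, and for every $m\ge1$,
\[
\E[Vu_m]=\rho^{m-1}v-\rho^{m-1}v=0 .
\]
The two terms of $PU-PF=PV+P(u_1v-F)$ are therefore orthogonal in mean square, and Eq.~\eqref{eq:cut} gives
\[
(K+1)\,\Lt\ \ge\ \E\|PV\|^2=\tr R-\tr(QR)-\|Pv\|^2 .
\]
Here $\tr R=K+1$ and $\|Pv\|^2\le\|v\|^2\le\frac{\rho^2}{1-\rho^2}$. The eigenvalues of $R$ are at most its largest row sum, which is at most $\sum_{k\in\mathbb{Z}}\rho^{|k|}=\frac{1+\rho}{1-\rho}$. Hence $\tr(QR)\le\frac{1+\rho}{1-\rho}S$.
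\end{proof}

The quantity in parentheses is at most $\frac{2S+1}{1-\rho}\le\frac{3S}{1-\rho}$, and $\Lt\ge0$. This proves Theorem~\ref{thm:main}(ii).

\paragraph{Remark:} Only the number of columns of $M$ matters. The $a_s$ may coincide, vanish or equal $\rho$, and the proof applies unchanged to any stable transition matrix, diagonalizable or not.

\section{Upper Bound}\label{sec:upper}

\subsection{Parameterization of the Filter}

Let $S=2T+1\le K$, $\alpha>0$ and $\kappa=1-e^{-4\alpha}$. The filter of \citet{fob} is
\begin{equation}\label{eq:param}
a_s=e^{(-\alpha+i\pi s)/K},\qquad b_s=(-1)^s\,\frac{\kappa e^{\alpha}}{2K},\qquad -T\le s\le T .
\end{equation}
Since $b_sa_s^K=\frac{\kappa}{2K}$ for all $s$, we have, for $m\ge-K$,
\begin{equation}\label{eq:dirichlet}
c_{K+m}=\frac{\kappa}{2K}\,e^{-\alpha m/K}D_m,\qquad
D_m=\sum_{s=-T}^{T}e^{i\pi sm/K}=\frac{\sin(\pi Sm/2K)}{\sin(\pi m/2K)} .
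\end{equation}
The Dirichlet kernel $D_m$ is real, even and $2K$-periodic, with $D_0=S$ and $D_K^2=1$.

\subsection{Performance on White Noise}

\begin{theorem}[Non-asymptotic upper bound]\label{thm:upper}
For $\rho=0$, the filter \eqref{eq:param} satisfies
\[
0\ \le\ \Lt-\Big(1-\frac{\kappa S}{2K}\Big)\ \le\ \frac{e^{2\alpha}}{4K}.
\]
\end{theorem}

\begin{proof}
Since $c_{k+2K}=e^{-2\alpha}c_k$, the first $2K$ terms carry a fraction $\kappa$ of $\|c\|^2$. Orthogonality of the exponentials gives $\sum_{m=-K}^{K-1}D_m^2=2KS$. Thus
\[
\|c\|^2=\frac{\kappa}{4K^2}\sum_{m=-K}^{K-1}e^{-2\alpha m/K}D_m^2=\frac{\kappa}{4K^2}\,(2KS+r),
\]
where, pairing $m$ with $-m$,
\[
r=\sum_{m=-K}^{K-1}\big(e^{-2\alpha m/K}-1\big)D_m^2=(e^{2\alpha}-1)+\sum_{m=1}^{K-1}4\sinh^2\Big(\frac{\alpha m}{K}\Big)D_m^2 .
\]
For $1\le m\le K$, convexity gives $\sinh(\alpha m/K)\le\frac mK\sinh\alpha$, while $|D_m|\le1/\sin(\pi m/2K)\le\frac Km$. Each of the $K$ terms on the right therefore lies in $[0,e^{2\alpha}]$, so $0\le r\le Ke^{2\alpha}$. Finally $c_K=\frac{\kappa S}{2K}$, so
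\[
\Lt=1-2c_K+\|c\|^2=1-\frac{\kappa S}{2K}+\frac{\kappa r}{4K^2}.\qedhere
\]
\end{proof}

As $S\to\infty$, the error $e^{2\alpha}/(4K)$ is $o(S/K)$. This proves (iii) and completes the proof of Theorem~\ref{thm:main}.

\subsection{Time Resolution and Frequency Window}

\paragraph{Time resolution.} For a filter with $c_K\ne0$, define the effective width $W(c)=\|c\|^2/|c_K|^2$. It is the length of a flat pulse with height $|c_K|$ and the same energy as $c$. Multiplying $b$ by $\bar c_K/\|c\|^2$ yields a filter with white-noise loss $1-1/W(c)$. Theorem~\ref{thm:main}(i) thus gives the uncertainty principle
\[
S\cdot W(c)\ \ge\ K+1 .
\]
For the filter \eqref{eq:param}, the proof of Theorem~\ref{thm:upper} gives $W(c)\sim\frac{2K}{\kappa S}$ as $S\to\infty$ and $S/K\to0$.

The width at half height, used by \citet{fob}, has the same order for this filter. Write $m=tK/S$. By Eq.~\eqref{eq:dirichlet}, $c_{K+m}/c_K=\frac{\sin(\pi t/2)}{\pi t/2}+o(1)$ uniformly for bounded $t$, and the grid of values of $t$ has mesh $S/K\to0$. The peak at $K$ therefore has half-height width $(2t_0+o(1))K/S$, where $t_0\approx1.21$ is the positive solution of $\sin(\pi t/2)=\pi t/4$.

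\paragraph{Frequency window.} The filter acts as an approximate shift for $|\omega|<\pi T/K$ and is small outside this window. The following statement is proved in Appendix~\ref{app:window}.

\begin{theorem}[Frequency window]\label{thm:window}
Consider the filter \eqref{eq:param}. Let $\omega=\pi\Omega/K$ with $|\Omega|\le K$, and suppose that $\Delta=\big||\Omega|-T\big|\ge1$. Then, with implied constants depending only on $\alpha$,
\[
\frac{2}{\kappa e^{\alpha}}\,C(e^{i\omega})=
\begin{cases}
\dfrac{1}{\sinh(\alpha+i\pi\Omega)}+O(\Delta^{-1})&\text{if }|\Omega|<T,\\[3mm]
\dfrac{i(-1)^{T+1}\,\Omega}{\pi(\Omega^2-T^2)}+O(\Delta^{-2}+K^{-1})&\text{if }|\Omega|>T.
\end{cases}
\]
\end{theorem}

The two main terms have modulus at least $1/\cosh\alpha$ and $1/(2\pi\Delta)$, respectively. We thus obtain the first equivalence in Theorem~5 of \citet{fob} whenever $\Delta\to\infty$, and in particular for fixed $\Omega$. We obtain the second whenever $\Delta\to\infty$ and $\Delta/K\to0$; their use of $\lfloor\Omega\rfloor$ in place of $\Omega$ changes it by a factor $1+O(\Delta^{-1})$. Their statement does not specify how $\Omega$ varies with $S$ and $K$, and some restriction is needed: at $\Omega=K$, the left-hand side is real while the main term is purely imaginary.

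\section{Conclusion}

The lower bounds of \citet{fob} reduce to a dimension count: $K+1$ inputs must pass through a state of dimension $S$, and each dimension accounts for a variance of at most $\frac{1+\rho}{1-\rho}$. Later inputs reveal at most a further $\frac{\rho^2}{1-\rho^2}$. Their upper bound reduces to the energy of a damped Dirichlet kernel over one period. Neither argument needs the optimal weights $b$, a matrix inverse, an integral or an asymptotic expansion.

\appendix

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}

For real $t$, put
\[
z(t)=\alpha+i\pi(\Omega-t),\qquad w(t)=e^{-z(t)/K},\qquad f(t)=\frac1{K(1-w(t))}.
\]
The quantity to estimate is $\sum_{s=-T}^T(-1)^sf(s)$, and $f$ is $2K$-periodic.

\paragraph{A full period.} Expand $f=K^{-1}\sum_{k\ge0}w^k$. In the alternating sum over a full period, only $k=K,3K,5K,\dots$ survive, so
\begin{equation}\label{eq:full}
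\sum_{s=-T}^{2K-T-1}(-1)^sf(s)=2\sum_{j\ge0}e^{-(2j+1)z(0)}=\frac1{\sinh(\alpha+i\pi\Omega)} .
\end{equation}

\paragraph{An interval away from $\Omega$.} Let $\delta(t)$ be the distance from $t$ to $\Omega+2K\mathbb{Z}$. For $\lambda\ge0$ and $|\theta|\le\pi$,
\[
|1-\lambda e^{i\theta}|=|e^{-i\theta/2}-\lambda e^{i\theta/2}|\ge|\sin(\theta/2)|\ge|\theta|/\pi .
\]
Hence $|f|\le1/\delta$. Since $f''=-\pi^2w(1+w)f^3$, we also have $|f''|\le2\pi^2/\delta^3$.

Let $p\le q$ be integers with $q-p$ even and less than $2K$, and suppose that $\delta\ge\Delta$ on $[p,q]$. Then
\begin{align}
\sum_{s=p}^q(-1)^{s-p}f(s)
&=\frac{f(p)+f(q)}2+\frac12\sum_{\substack{p<s<q\\ s-p\text{ odd}}}\big(f(s-1)-2f(s)+f(s+1)\big)\notag\\
&=\frac{f(p)+f(q)}2+O(\Delta^{-2}).\label{eq:arc}
\end{align}
Indeed, each second difference has modulus at most $\int_{s-1}^{s+1}|f''|$, and $\int_p^q|f''|\le4\pi^2\int_\Delta^\infty x^{-3}\,dx=2\pi^2/\Delta^2$.

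\paragraph{First case: $|\Omega|<T$.} Apply Eq.~\eqref{eq:arc} on $[T+1,\,2K-T-1]$. The sum over this interval is $O(\Delta^{-1})$, and subtracting it from Eq.~\eqref{eq:full} gives the claim.

\paragraph{Second case: $|\Omega|>T$.} Apply Eq.~\eqref{eq:arc} on $[-T,T]$. The function $(1-e^{-\zeta})^{-1}-\zeta^{-1}$ is bounded on the rectangle $0\le\operatorname{Re}\zeta\le\alpha$, $|\operatorname{Im}\zeta|\le3\pi/2$, where its only singularity is removable. This rectangle contains $z(\pm T)/K$ because $T\le K/2$. Therefore
\[
f(\pm T)=\frac1{z(\pm T)}+O(K^{-1})=\frac1{i\pi(\Omega\mp T)}+O(\Delta^{-2}+K^{-1}),
\]
and
\[
\sum_{s=-T}^T(-1)^sf(s)=\frac{(-1)^T}{2i\pi}\Big(\frac1{\Omega-T}+\frac1{\Omega+T}\Big)+O(\Delta^{-2}+K^{-1}),
\]
which is the claim. \qed

\end{document}
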